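# BOUNDED MEMORY CAN COST AN EXPONENTIAL FACTOR IN GLOBAL OPTIMIZATION USING THE FIRST DERIVATIVES

Claude

*Autonomous unpublished manuscript*

We ask how much search information has to be kept when a function with Lipschitz gradient is minimized over an $N$-dimensional cube. Only trials, that is, evaluations of the function and its gradient, are counted. Three results are proved. First, let the Lipschitz constant be overestimated by any fixed factor. For every fixed $A$ and large $N$ we construct random functions on which a simple method storing all its trials is optimal up to a power of $N$, while every method with guaranteed accuracy and $A^N$ bits of memory is slower by a factor exponential in $N$. Second, let the constant be exact. There are functions on which the Breiman–Cutler method, started at the center, stops after $n$ trials, while every method with less than $cnN/\log n$ bits needs exponentially many. Here $n$ may be polynomial in $N$. Third, a partitioning scheme with no data base shows that in both settings the loss is at most exponential in $N$, apart from a squared logarithm of the accuracy.

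## 1. INTRODUCTION

We study the problem

$$f^*=\min\{f(x):x\in D\},\qquad D=[-1,1]^N, \tag{1.1}$$

under the condition

$$|\nabla f(x)-\nabla f(y)|\le L|x-y|,\qquad x,y\in D, \tag{1.2}$$

where $|\cdot|$ is the Euclidean norm. A *trial* at $x$ returns $f(x)$ and $\nabla f(x)$. A point $x$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$. Dividing $f$ by $L$, we assume that the constant given to the method is $L=1$. The true constant may be $1/r$, where $r\ge1$ plays the role of a reliability parameter.

Methods for this problem accumulate data. The method of Breiman and Cutler [2] keeps one paraboloid for every trial. Sergeyev [1] named the consumption of memory as an obstacle to extending one-dimensional algorithms to several dimensions. He proposed to keep trials in a data base, so that adjacent hyperintervals can share them. Later partitions share each trial more widely [3, 4]. These works show how to store the information economically. They leave open whether it has to be stored.

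The known estimates of the number of trials for an individual function [5–7] do not decide this. They concern Lipschitz functions, place no restriction on memory, and in several dimensions hold up to factors exponential in $N$. Lower bounds involving memory are known for convex minimization [8, 9], where the loss is polynomial. For convex feasibility at high accuracy, Yu and Blanchard [10] obtained a loss exponential in a fractional power of the dimension. Noisy Lipschitz bandits with few batches are treated in [11]. We know of no published lower bound of this kind for (1.1), (1.2).

We show that the data base can be worth a factor exponential in $N$, for two different reasons.

The first reason is geometric, and it is present for every $r$. In high dimension, the region excluded by a trial overlaps mainly with the regions of trials that the method cannot keep at the same time. Theorem 1 shows that $N^{\Omega(N)}$ bits may be necessary for a method with guaranteed accuracy to come within a polynomial factor of the least number of trials.

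The second reason is that old trials determine where new ones are placed. For $r=1$, Theorem 2 gives functions on which the Breiman–Cutler method uses $n$ trials and $nN$ bits, while reducing the memory by a factor of order $\log n$ forces any method to make $2^{\Omega(N)}$ trials. As a consequence, a wide class of "divide the best" methods is exponentially slow on these functions even with unlimited memory.

Theorem 3 shows that a loss of this order is the largest possible, up to logarithmic factors.

Sect. 2 defines the methods considered. Sect. 3 constructs the random functions, and Sect. 4 proves Theorem 1. Sect. 5 treats the exact constant. Sect. 6 presents the scheme without a data base, and Sect. 7 contains final remarks.

## 2. METHODS WITH BOUNDED MEMORY AND SUPPORT FUNCTIONS

A *method with $S$ bits* keeps a word of $S$ bits between trials. This word determines the next trial point. The exact result of the trial and the old word determine the new word. Both rules are arbitrary measurable maps, and may also depend on the number of the trial and on a random seed. Thus computation, the clock and random bits are free.

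When a method stops, its answer is its last trial point. This convention costs at most one trial. A method is *guaranteed* if, for every seed and every $f$ satisfying (1.2) with $L=1$, any answer it gives is $\varepsilon$-optimal.

For a trial at $x$ with $g=\nabla f(x)$, put

$$q_x(y)=f(x)+\tfrac12|g|^2-\tfrac12|y-x-g|^2,\qquad \psi_x(y)=f(x)+\tfrac12|g|^2-\tfrac14|y-x-g|^2 .$$

The tangent paraboloid $q_x$ satisfies $q_x\le f$ on $D$. The Breiman–Cutler method places each trial at a minimizer of the envelope $\max_i q_{x_i}$ of the previous trials. It stops when the best value found exceeds the minimum of the envelope by at most $\varepsilon$.

If $\nabla f(y)=0$ and $v=(x+g+y)/2\in D$, then $q_x(v)\le f(v)\le f(y)+|v-y|^2/2$. This gives

$$f(y)\ge\psi_x(y). \tag{2.1}$$

We use the theorem of Wells [12] (see also [13]). Finitely many data $(x_i,f_i,g_i)$ are the values and gradients of a function on $\mathbb R^N$ with $L$-Lipschitz gradient if and only if, for all $i,j$,

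$$f_j\ge f_i+\tfrac12(g_i+g_j)\cdot(x_j-x_i)+\frac{|g_i-g_j|^2}{4L}-\frac{L|x_i-x_j|^2}{4}. \tag{2.2}$$

**Lemma 1.** *Let $f\ge0$ have a $1$-Lipschitz gradient on $\mathbb R^N$. If a guaranteed method stops on $f$, then the balls*

$$E(x)=\{y:\psi_x(y)\ge-\varepsilon\}=B\Bigl(x+g,\sqrt{4f(x)+2|g|^2+4\varepsilon}\Bigr),$$

*taken over its trial points $x$, cover $D$.*

**Proof.** Since $0\le f(x-g)\le f(x)-|g|^2/2$, we have

$$f(x)\ge|g|^2/2. \tag{2.3}$$

Suppose that $y\in D$ is not covered. Choose $\varepsilon'>\varepsilon$ such that $\psi_x(y)\le-\varepsilon'$ for all trial points, and add the datum $(y,-\varepsilon',0)$ to the results of the trials. The new inequalities (2.2) are

$$-\varepsilon'\ge\psi_x(y),\qquad f(x)\ge-\varepsilon'+\tfrac12|g|^2-\tfrac14|x-y-g|^2 .$$

Both hold. On an interpolating function the method makes the same trials and gives an answer of nonnegative value, which is not $\varepsilon$-optimal. ∎

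Below, $\omega_N$ is the volume of the unit ball. For a unit vector $e$ and $0\le t\le\rho$ we repeatedly use the inclusion

$$\{y\in B(z,\rho):e\cdot(y-z)\ge t\}\subset B\bigl(z+te,\sqrt{\rho^2-t^2}\bigr). \tag{2.4}$$

## 3. RANDOM FUNCTIONS WITH HILLS AND HOLES

The functions of this section vanish outside a collection of low hills. A trial at the top of a hill excludes a larger ball than a trial on the plain. These larger balls cover the domain except near certain holes, and a hole shows itself only through the absence of hills around it.

Fix $r\ge1$ and $A\ge2$. Let $J$ be the least multiple of $3$ such that

$$\sum_{j=6,9,\dots,J}\frac1{200j}>\ln(2A). \tag{3.1}$$

Then $J\le A^{O(1)}$. Put

$$a=\frac1{10r},\quad \delta=\frac1{1000J},\quad \varrho=1+\delta,\quad \sigma=N^{-8/N},\quad \varepsilon=\frac14-0.16^2a .$$

In Sects. 3 and 4 we assume that $N\ge(rA)^C$, where $C$ is a large absolute constant. Every estimate below that needs large $N$ holds once $N$ exceeds a fixed power of $1/(a\delta)$.

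In these two sections $D$ is a cube of side $6^N$. Rescaling $x$ linearly, and $f$ and $\varepsilon$ quadratically, returns us to (1.1) with the same Lipschitz constants. Put

$$V=\operatorname{vol}(D)/\omega_N=e^{O(N^2)}.$$

Fix an $N^{-2}$-net of the $3$-neighborhood of $D$ having $e^{O(N^2)}$ points.

**Sites.** Draw $\lceil N^3V\rceil$ independent uniform points of $D$. By the Chernoff bound, applied to centers in the net and radii that are multiples of $N^{-2}$, the following holds with probability at least $1-e^{-N}$:

$$\text{every ball of radius }\rho\in[1,3]\text{ contains at most }N^4\rho^N\text{ of the points.} \tag{3.2}$$

If (3.2) holds, call a point a *site* when no earlier point is within distance $0.9$ of it. Otherwise there are no sites. Thus the sites are always $0.9$-separated and satisfy (3.2).

**Holes.** Independently, let the *holes* form a Poisson process in $\mathbb R^N$ with mean $1/10$ in each ball of radius $\varrho$. A site is *active* if there is no hole within distance $\varrho$ of it.

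**The function.** Define

$$f(x)=\sum_{c\text{ active}}\Bigl[a\bigl(0.16-|x-c|^2\bigr)_+^2+N^{-10}\bigl(\sigma^2-|x-c|^2\bigr)_+^2\Bigr]. \tag{3.3}$$

We call the two terms the *core* and the *slope* of the hill at $c$. The cores have disjoint supports. By (3.2), the slopes together contribute $O(N^{-6})$ to the value, to the gradient and to its Lipschitz constant. So $\nabla f$ has Lipschitz constant at most $1.28a+O(N^{-6})\le1/r$.

**Lemma 2.** *With probability at least $1-2e^{-N}$, every $y\in D$ at distance at least $3$ from the boundary and at least $0.2$ from all holes has an active site within distance $1-1/N+N^{-2}$.*

**Proof.** Fix a net point $y'\in D$ at distance at least $2$ from the boundary. Let $X$ be the sum of
$$\operatorname{vol}\bigl(B(h,\varrho)\cap B(y',1)\bigr)/\omega_N$$
over the holes $h$ with $|h-y'|\ge0.1$. Then $\mathbb EX\le0.1$. By (2.4), each term is at most $\beta=(1-0.03^2)^{N/2}$. Therefore $\mathbb Ee^{X/\beta}\le e^{0.1(e-1)/\beta}$, and $\mathbb P(X>0.2)\le e^{-0.02/\beta}$.

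Condition on the holes. Suppose that $X\le0.2$ and that no hole is within $0.1$ of $y'$. Draw the points one at a time. As long as the points $p$ already drawn satisfy (3.2),

$$\sum_p\operatorname{vol}\bigl(B(p,0.9)\cap B(y',1)\bigr)=\int_{B(0,0.9)}\#\{p:p+\xi\in B(y',1)\}\,d\xi\le N^40.9^N\omega_N .$$

The ball $B(y',1-1/N)$ has volume at least $0.35\omega_N$. Hence the next point falls in this ball, outside the balls around holes and earlier points, with probability at least $0.1/V$. The probability that (3.2) holds and this ball contains no active site is thus at most $e^{-N^3/10}$. A union bound over the net finishes the proof. ∎

The next lemma says that a trial can meet holes only in a set much smaller than a unit ball.

**Lemma 3.** *Each ball $E(x)$ has radius at most $1+N^{-5}$. Moreover, there is a set $Z(x)$, depending only on $x$ and the sites, that contains all holes lying in $E(x)$ and satisfies*

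$$\operatorname{vol}Z(x)\le\omega_Ne^{-a\delta N/5}.$$

**Proof.** Let $B(z,\rho)$ be the ball $E(x)$ computed without the slopes. Then $E(x)\subset B(z,\rho+N^{-5})$.

If $x$ is in no active core, then $z=x$ and $\rho^2=4\varepsilon\le1-0.1a$. Otherwise $s=|x-c|\le0.4$ for an active site $c$, which is determined by $x$ and the sites. In this case $z-c=(1-4a(0.16-s^2))(x-c)$, so $|z-c|\le s$. Also

$$\rho^2=1-4as^2(0.32-s^2)+32a^2s^2(0.16-s^2)^2\le1-as^2/2. \tag{3.4}$$

If $s^2\ge\delta$, then $\rho^2\le1-a\delta/2$. If $s^2<\delta$, we use that every hole $h$ satisfies $|h-c|>1+\delta$. For $h\in E(x)$ this gives

$$2(h-z)\cdot(z-c)=|h-c|^2-|h-z|^2-|z-c|^2>\delta .$$

By (2.4) with $t=\sqrt\delta/2$, such holes lie in a ball of squared radius $1-\delta/4+O(N^{-5})$.

Let $Z(x)$ be the union of the balls obtained for the two possible states of $c$, or the single ball if no site is within $0.4$ of $x$. Each has squared radius at most $1-a\delta/2+O(N^{-5})$, and the volume bound follows. ∎

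We now estimate the overlaps of balls centered at sites. For $0.99\le b\le1.001$ put

$$k_b(c,c')=\Bigl(1-\frac{|c-c'|^2}{4b^2}\Bigr)_+^{N/2}.$$

The intersection of $B(c,b)$ and $B(c',b)$ lies in a ball around the midpoint of $c$ and $c'$, and occupies at most the fraction $k_b(c,c')$ of either ball.

**Lemma 4.** *For a site $c$, a unit vector $e$ and $0\le t\le1$, the following bounds hold for sums over sites $c'\ne c$:*

$$\sum_{e\cdot(c'-c)\ge t}k_b(c,c')\le N^6\max\Bigl\{0.9^N,\ b^N\Bigl(1-\frac{t^2}{4b^2}\Bigr)^N\Bigr\}, \tag{3.5}$$

$$\sum_{\left||c'-c|^2-2\right|>1/2}k_b(c,c')\le N^6\max\{0.9^N,\ b^N0.95^{N/2}\}. \tag{3.6}$$

**Proof.** Group the nonzero terms by the value of $|c'-c|^2$, using at most $4N$ intervals of length $1/N$. Let $u\ge0.81$ be the least value in a group.

By (2.4) and (3.2), a group in (3.5) has at most $2N^4\max\{1,u-t^2\}^{N/2}$ terms. Each is at most $(1-u/(4b^2))^{N/2}$. It remains to note that

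$$1-\frac u{4b^2}\le0.81,\qquad (u-t^2)\Bigl(1-\frac u{4b^2}\Bigr)\le b^2\Bigl(1-\frac{t^2}{4b^2}\Bigr)^2 .$$

For (3.6), count in the same way with $t=0$ and use

$$u\Bigl(1-\frac u{4b^2}\Bigr)=b^2\Bigl(1-\Bigl(\frac u{2b^2}-1\Bigr)^2\Bigr)\le0.95\,b^2 .\qquad∎$$

The following lemma is the source of the memory bound. However a set of $(2A)^N$ sites is chosen, its balls are almost disjoint. The proof uses the region-growing technique known from graph partitioning [14].

**Lemma 5.** *Every set $P$ of at most $(2A)^N$ sites satisfies*

$$\sum_{c,c'\in P,\ c\ne c'}k_\varrho(c,c')\le4|P|e^{-5\delta N}.$$

**Proof.** Regard $k_\varrho(c,c')$ as the weight of the ordered pair $(c,c')$. Choose $o\in P$ and put $P_j=\{c\in P:|c-o|^2\le j\}$. Call $(c,c')$ *regular* if

$$1\le|c'-o|^2-|c-o|^2\le3 .$$

The middle expression equals $|c'-c|^2+2(c-o)\cdot(c'-c)$.

Let $c\in P_j$, where $1\le j\le J$, and let $e$ be a unit vector parallel to $c-o$ (arbitrary if $c=o$). If $(c,c')$ is irregular, then either $\bigl||c'-c|^2-2\bigr|>1/2$ or $|e\cdot(c'-c)|>1/(4\sqrt j)$. By Lemma 4, the irregular pairs starting at $c$ have total weight at most

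$$3N^6e^{\delta N}e^{-N/(66j)}\le e^{-N/(100j)} .$$

A regular pair starting in $P_j$ ends in $P_{j+3}$, and its reverse is irregular. Hence, for $j\le J-3$, all pairs starting in $P_j$ have total weight at most

$$2|P_{j+3}|\,e^{-N/(100(j+3))}.$$

By (3.1) and $|P|\le(2A)^N$, some $j\in\{3,6,\dots,J-3\}$ satisfies

$$|P_{j+3}|\le e^{N/(200(j+3))}|P_j| .$$

For this $j$, the pairs having an end in $P_j$ weigh at most $4|P_j|e^{-N/(200J)}=4|P_j|e^{-5\delta N}$. Remove the nonempty set $P_j$ and apply induction on $|P|$. ∎

## 4. THE NUMBER OF TRIALS WITH AN OVERESTIMATED CONSTANT

The following algorithm keeps all its trials. It uses only $D$, $\varepsilon$ and the bound $L=1$.

**Step 1.** Make a trial at a uniformly random point $x\in D$. If $g=\nabla f(x)\ne0$, make trials at those of the points
$$x+\frac{4\sqrt\varepsilon\,i}{N^2}\,\frac g{|g|},\qquad 1\le i\le N^2,$$
that lie in $D$.

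**Step 2.** Let $u$ be the least value found. Call $y\in D$ *discarded* if some trial point $x$ satisfies one of two conditions:

- $q_x(y)\ge u-\varepsilon$;
- $y$ is interior to $D$, $(x+\nabla f(x)+y)/2\in D$, and $\psi_x(y)\ge u-\varepsilon$.

**Step 3** (stopping rule). If all points of $D$ are discarded, answer with the best trial point. Otherwise make a trial at any point that is not discarded, and go to Step 1.

By $q_x\le f$ and (2.1), a global minimizer can be discarded only if $f^*\ge u-\varepsilon$. So the algorithm is guaranteed. It stops on every admissible $f$, because $\nabla f$ is bounded and each trial therefore discards a neighborhood of fixed radius.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $r\ge1$, $A\ge2$ and $N\ge(rA)^C$. Let $f$, $\varepsilon$ and $V$ be as in Sect. 3, so that $\nabla f$ is $(1/r)$-Lipschitz on $\mathbb R^N$. Then:*

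*(a) every guaranteed method makes at least $V/2$ trials on $f$;*

*(b) with probability at least $1-1/N$, the algorithm above makes at most $N^{14}V$ trials;*

*(c) every guaranteed method with at most $A^N$ bits makes, with probability at least $1-1/N$, more than*

$$V\exp\Bigl(\frac N{rA^C}\Bigr)$$

*trials.*

*The probabilities are taken over $f$ and the seed.*

**Proof.** Part (a) follows from Lemma 1 and the bound on the radius in Lemma 3.

(b) The hills occupy at most the fraction $2N^3\sigma^N=2N^{-5}$ of $D$. We may therefore assume that the first trial gives $u=0$.

Let $c$ be an active site at distance at least $1$ from the boundary. Apply (3.5) with $b=\sigma$ and $t=0$ to two opposite half-spaces. It shows that at least half of $B(c,\sigma)$ meets no other hill. In that part, except at $c$ itself, the gradient is nonzero and points towards $c$. Thus Step 1 makes a trial within $2N^{-2}$ of $c$ with probability at least $N^{-8}/(2V)$.

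After $\lceil N^{11}V\rceil$ iterations this has happened for all such sites, except with probability $e^{O(N^2)-N^3/2}$. By the equality in (3.4), the ball $E(x)$ of such a trial contains $B(c,1-4N^{-2})$. By Lemma 2, each point not yet discarded is then within $3$ of the boundary, or within $0.2$ of a hole lying in $D$.

By (2.3), $q_x(y)\ge-|y-x|^2$. Hence the subsequent trials of Step 3 are more than $\sqrt\varepsilon>0.48$ apart. At most one of them is made near each hole, and $D$ contains at most $V$ holes except with probability $e^{-N}$. Comparing volumes, the number made near the boundary is at most

$$\frac{8N(6^N+1)^{N-1}}{0.24^N\omega_N}\le V .$$

Each iteration makes at most $N^2+2$ trials, which proves (b).

(c) We cut the run into segments and bound the progress in a segment for every possible initial content of the memory. This plan is due to Borodin and Cook [15]. A related use of isoperimetric bounds appears in [16].

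Fix the sites and the seed, so that only the holes are random. Measure volume in units of $\omega_N\varrho^N$, and put

$$\zeta=\varrho^{-N}e^{-a\delta N/5},\qquad \tau=\lceil A^Ne^{2\delta N}\rceil .$$

Then $\operatorname{vol}Z(x)\le\zeta$, $\ \tau\zeta\ge A^N$, and $N^4\tau\le(2A)^N$.

Let $\Omega$ be the event that $D$ contains at least $V\varrho^{-N}/20$ holes and that each ball $B(c,\varrho)$ around a site contains at most $N^3$ holes. Poisson tail bounds give $\mathbb P(\Omega)\ge1-e^{-N}$.

*One segment.* Fix a time and a memory word, and run the method from them for $\tau$ trials $x_1,\dots,x_\tau$. If it stops, continue it arbitrarily. A trial *inspects* the sites within distance $1$ of it. There are at most $N^4$ of them, and the result of the trial is determined by which of them are active.

After $t$ trials, let $W_t$ consist of $Z(x_1),\dots,Z(x_t)$ and of all points that lie in the balls $B(c,\varrho)$ of two different inspected sites. By Lemma 5, the overlaps of these balls, summed over ordered pairs, have volume at most $4N^4\tau e^{-5\delta N}\le\tau\zeta$. Consequently,

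$$\operatorname{vol}W_t\le2\tau\zeta,\qquad \sum_{c\text{ inspected}}\operatorname{vol}\bigl(B(c,\varrho)\cap W_t\bigr)\le2\tau\zeta .$$

Call the ball of an inspected site *spoiled* if more than half of it lies in $W_t$. There are at most $4\tau\zeta$ spoiled balls. Let $X_t$ be their union with $W_t$. The sets $X_t$ increase with $t$, and

$$\operatorname{vol}X_t\le6\tau\zeta. \tag{4.1}$$

For an inspected ball that is not spoiled, call $B(c,\varrho)\setminus X_t$ a *cell*. It equals $B(c,\varrho)\setminus W_t$. So the cells are disjoint, and each has volume at least $1/2$.

Suppose that after trial $t$ an observer is told the positions of all holes in $X_t$ and the number of holes in each cell. This information includes what he was told earlier. It determines which inspected sites are active, and hence the results of the trials. Therefore it determines $x_{t+1}$, the set $X_{t+1}$ and the next cells.

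By induction on $t$, the conditional distribution of the remaining holes is as follows. In each cell they are independent and uniform. Outside $X_t$ and the cells they form a Poisson process of intensity $1/10$. These parts are mutually independent.

Let $\nu_t$ be the number of holes in $X_t$. As long as no cell contains more than $N^3$ holes, the conditional intensity outside $X_t$ is at most $2N^3$. The binomial and Poisson moment generating functions then give

$$\mathbb E\bigl[e^{\nu_{t+1}-\nu_t}\mid\text{observations up to }t\bigr]\le\exp\bigl(4N^3\operatorname{vol}(X_{t+1}\setminus X_t)\bigr).$$

So $\exp(\nu_t-4N^3\operatorname{vol}X_t)$ is a supermartingale, if it is stopped when a cell with more than $N^3$ holes appears. On $\Omega$ it is never stopped. By (4.1) and Markov's inequality,

$$\mathbb P\bigl(\Omega\text{ and }\nu_\tau>25N^3\tau\zeta\bigr)\le e^{-N^3\tau\zeta}\le e^{-N^3A^N}. \tag{4.2}$$

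*All segments.* Put $T=Ve^{a\delta N/6}$, and divide the first $\lfloor T\rfloor$ trials into segments of length $\tau$. There are $e^{O(N^2)}$ segments and at most $2^{A^N}$ memory words. By (4.2), with probability at least $1-2e^{-N}$ the event $\Omega$ holds and $\nu_\tau\le25N^3\tau\zeta$ for every segment and every initial word.

In this case, by Lemma 3, the balls $E(x)$ of the first $\lfloor T\rfloor$ trials contain at most

$$25N^3(T+\tau)\zeta\le50N^3e^{-a\delta N/30}\,V\varrho^{-N}<V\varrho^{-N}/20$$

holes. Some hole in $D$ is therefore uncovered, and by Lemma 1 the method has not stopped. Finally, $a\delta/6\ge1/(rA^C)$ if $C$ is large enough. ∎

**Remark 1.** For fixed $r$ and $A$, the loss in (c) is exponential in $N$. For fixed $r$ and large $N$ one may also take $A=N^{1/(3C)}$. Then $N^{N/(3C)}$ bits still leave a loss of $\exp(N^{2/3}/r)$.

**Remark 2.** The functions (3.3) vanish on most of $D$, so a minimizer is easy to find. Theorem 1 measures the cost of guaranteeing the answer. In the next section the difficulty is in finding it.

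## 5. THE DATA BASE OF THE BREIMAN–CUTLER METHOD

We construct functions on which the Breiman–Cutler method evaluates a prescribed directed acyclic graph. Each vertex of the graph carries a random label, which a trial can reveal only by using the labels of its predecessors.

**The graph.** In the pebble game, a pebble may be placed on a vertex when all its predecessors carry pebbles, and may be removed at any time. Paul, Tarjan and Celoni [17] constructed, for every large integer $i$, an acyclic graph with $O(i2^i)$ vertices and in-degrees at most $2$ that has the following property. Starting without pebbles, one cannot pebble a certain vertex without having $\Omega(2^i)$ pebbles on the graph at some moment.

Replace each vertex $u$ of out-degree $d$ by a path $u_0\to\dots\to u_d$. The incoming edges enter $u_0$, and the $j$-th outgoing edge leaves $u_j$. This at most triples the number of vertices. A pebbling of the new graph projects to a pebbling of the old one with no more pebbles. Finally, attach a directed path to the first copy of the hard vertex.

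For every large $m=2^l$ we obtain in this way a graph with *nodes* $0,\dots,m-1$, numbered in topological order, such that:

- all in-degrees and out-degrees are at most $2$;
- no edge joins two predecessors of the same node;
- the only predecessor of $m-1$ is $w=m-2$, which is not a source;
- pebbling $w$ requires $\Pi\ge c_0m/\log m$ pebbles, where $c_0>0$ is absolute.

Color the nodes greedily with $53$ colors so that distinct nodes at undirected distance at most $3$ have different colors. Let $\kappa(u)$ be the color of $u$. Give the nodes distinct *names* in $\{\pm1\}^{l+1}$, and reserve one further name as *blank*.

**The coordinates.** Let $N$ be large, $l\le N/1000$, and $k=2\lfloor N/120\rfloor$. Among the coordinates of $x\in D=[-1,1]^N$ we distinguish:

- an *index* block $\iota$ of length $l$, whose sign vectors encode the nodes in binary;
- one *phase* coordinate $\phi$;
- for each color $\kappa$, a *name* block $\alpha^\kappa$ of length $l+1$, a *flag* $e^\kappa$, and a *label* block $y^\kappa$ of length $k$.

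For each node $t$ we prescribe all coordinates except the index and the label blocks of the colors of its predecessors. If $u$ is $t$ or a predecessor of $t$, then $\alpha^{\kappa(u)}$ is the name of $u$. The other name blocks are blank. The flag $e^{\kappa(t)}$ is $1$, and the other flags are $-1$. All remaining prescribed coordinates, including $\phi$, equal $1$.

A vertex of $D$ with index $t$ is *valid* if it has these values. For a sign vector $\xi'$, let $d(\xi,\xi')=\sum_i(1-\xi_i\xi'_i)/2$. This is the affine extension of the Hamming distance. Let $d_t(x)$ be this distance between the prescribed coordinates of $x$ and their values for $t$.

**The function.** Give each node $u\ne m-1$ an independent label $s_u=(\xi,-\xi)$, with $\xi$ uniform in $\{\pm1\}^{k/2}$. The coordinates of a label sum to zero. Define the affine functions

$$h_t(x)=10N\,d_t(x)-20N^2d(\iota,t),$$

$$\beta_u(x)=\tfrac52k\,(1+e^{\kappa(u)})-10N\,d(\alpha^{\kappa(u)},\text{name of }u),$$

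$$p_u(x)=\beta_u(x)+\operatorname*{mean}_{v\to u}\,s_v\cdot y^{\kappa(v)}+\frac{k-s_u\cdot y^{\kappa(u)}}{100},$$

$$W_z(x)=10k\,(z\cdot y^{\kappa(w)}-k+1)-20N^2d(\iota,m-1).$$

The mean is over the predecessors of $u$, and is zero for a source. The *pieces* are:

- the zero function and all $h_t$;
- $p_u$ for $u\ne m-1$;
- $\beta_u+0.9k$ for all $u\ne m-1$ that are not sources;
- $W_z$ for $z\in\{\pm1\}^k\setminus\{s_w\}$.

The *rank* of a vertex of $D$ with index $t$ is $2t+(1+\phi)/2$. Let $\lambda$ be the affine function equal to the rank divided by $200m$. Thus $0\le\lambda<1/100$ on $D$. Let $G$ be $\lambda$ plus the maximum of the pieces. The function $G$ is convex, and both $G$ and the pieces are $N^3$-Lipschitz.

Let $\tilde G(x)$ be the average of $G$ over $B(x,N^{-3})$. Put

$$f(x)=-\tfrac12|x|^2+N^{-8}\tilde G(x),\qquad \varepsilon=2kN^{-8}. \tag{5.1}$$

We have $\nabla\tilde G(x)=N^4\,\mathbb E[G(x+N^{-3}\theta)\theta]$, with $\theta$ uniform on the unit sphere. So $\nabla\tilde G$ is $N^7$-Lipschitz. Since $\tilde G$ is convex, $f$ is strictly concave and satisfies (1.2) with $L=1$.

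A piece that is more than $2$ below another piece at $x$ has no influence on a trial at $x$. If one piece $p$ exceeds all others by more than $2$, we say that the trial *returns* $p$. In that case

$$q_x=-\tfrac12|\cdot|^2+N^{-8}(\lambda+p).$$

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Whenever $n_0\le n\le2^{cN}$, there are $\varepsilon\ge N^{-8}$ and a finitely supported distribution of strictly concave functions satisfying (1.2) with $L=1$ such that:*

*(a) on each of these functions the Breiman–Cutler method with $L=1$, started at the center of $D$, stops after at most $n$ trials, however ties are resolved; on this family it can be run with $nN$ bits;*

*(b) for any method with at most $cnN/\log n$ bits, the probability that one of its first $2^{2cN}$ trials is $\varepsilon$-optimal is at most $2^{-cN}$.*

*The method in (b) may be randomized and designed for this distribution. It need not be guaranteed.*

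**Proof.** Take (5.1), with $m$ the largest power of $2$ such that $2m+1\le n$.

*The minimizer.* If $\Phi$ is $N^3$-Lipschitz and $z$ is a vertex of $D$ nearest to $x\in D$, then

$$-\tfrac12|x|^2+N^{-8}\Phi(x)\ge-\tfrac12N+N^{-8}\Phi(z)+\tfrac14\|x-z\|_1. \tag{5.2}$$

Hence $f$ and all its envelopes attain their minima only at vertices.

Consider a valid vertex with index $t$. Here $h_t=0$, and the other $h_{t'}$ are negative. If $u$ is neither $t$ nor a predecessor of $t$, then its name does not match, so $p_u$ and $\beta_u+0.9k$ are negative. If $u$ is a predecessor of $t$, then $\beta_u=0$. By the properties of the graph and the coloring, the label blocks belonging to the predecessors of $u$ consist of ones. Thus

$$p_u=\frac{k-s_u\cdot y^{\kappa(u)}}{100}. \tag{5.3}$$

This is $0$ if $y^{\kappa(u)}=s_u$, and at least $1/50$ otherwise. Let $z_t$ be the unique valid vertex with index $t$ at which $y^{\kappa(u)}=s_u$ for all predecessors $u$.

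At $z_{m-1}$ the largest piece is $\beta_w+0.9k=0.9k$, and all other pieces are nonpositive. Hence $\tilde G(z_{m-1})\le k$. At every other vertex, $\tilde G\ge G\ge5k$. Indeed:

- at an invalid vertex with index $t$ we have $h_t\ge10N$;
- at a valid vertex with index $t\ne m-1$, we have $p_t\ge5k$ if $t$ is a source, and otherwise the piece $\beta_t+0.9k$ equals $5.9k$;
- at a valid vertex with index $m-1$ other than $z_{m-1}$, some piece $W_z$ equals $10k$.

By (5.2), every $\varepsilon$-optimal point $x$ therefore satisfies $\|x-z_{m-1}\|_1\le4\varepsilon$. In particular,

$$s_w\cdot y^{\kappa(w)}\ge k/2. \tag{5.4}$$

*Part (a).* The trial at the center returns the zero piece. We claim that for $t=0,1,\dots,m-1$ the method then makes two trials. The first is at a vertex of rank $2t$ and returns $h_t$. The second is at $z_t$ and, for $t\ne m-1$, returns $p_t$.

On vertices, the method minimizes $\lambda$ plus the maximum of the pieces returned so far. Suppose that the claim holds below $t$. Every vertex with index $t'<t$ then has a returned piece of value at least $1/50$. This piece is $h_{t'}$ if the vertex is invalid, $p_{t'}$ if it is $z_{t'}$, and a piece (5.3) otherwise.

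At a vertex of rank $2t$ with all names blank, no returned piece is positive. Since $\lambda$ increases with the rank and is less than $1/100$, the next trial has rank $2t$. At every such vertex $h_t\ge10N$, because the phase is wrong, and all other pieces are at most $10k$. So the trial returns $h_t$.

Now $z_t$ is the only vertex of rank at most $2t+1$ at which no returned piece is positive. All other such vertices have a returned piece of value at least $1/50$. Hence the next trial is at $z_t$. If $t\ne m-1$, then $p_t$ exceeds all other pieces there by at least $0.1k$. The claim follows.

After the trial at $z_{m-1}$, the best value is at most $-N/2+kN^{-8}$, while the envelope is at least $-N/2$. So the method stops after at most $2m+1$ trials. At each moment its envelope is determined by the time and by the labels already returned, which occupy at most $mk\le nN$ bits.

*Part (b).* We convert the run of the method into a pebbling, following an idea of Dwork, Naor and Wee [18] and of Dziembowski, Kazana and Wichs [19].

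Fix the seed and put $T=\lfloor2^{2cN}\rfloor$. A trial *hits* a labeled node $u$ if $s_u\cdot y^{\kappa(u)}\ge k/2$. It *opens* $u$ if it hits all predecessors of $u$. In particular, every trial opens the sources. By Hoeffding's inequality, a fixed point of $D$ hits $u$ with probability at most $e^{-k/16}$.

If $u$ is not opened, then $p_u\le\beta_u+0.77k$, so this piece is hidden by $\beta_u+0.9k$. If $w$ is not hit, then adding $W_{s_w}$ to the pieces does not change the result of the trial, and the enlarged collection of $W_z$ does not depend on the labels. Therefore:

(∗) *The result of a trial is determined by the trial point, the set of nodes hit, and the labels of the nodes hit or opened.*

Let $P_j$ be the set of nodes $u$ that are hit by some trial $j'$ with $j<j'\le T$ and are not opened by any trial strictly between $j$ and $j'$. If $u\in P_j\setminus P_{j-1}$, then trial $j$ opens $u$. It hits all predecessors of $u$, so they belong to $P_{j-1}$. Thus one can pass from $P_{j-1}$ to $P_j$ by legal moves, using at most $|P_{j-1}|+|P_j|$ pebbles.

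By (5.4), an $\varepsilon$-optimal trial puts $w$ in some $P_j$. Hence, with $q=\lfloor\Pi/2\rfloor$, success implies that

$$P_0\ne\varnothing\quad\text{or}\quad |P_j|\ge q\text{ for some }j. \tag{5.5}$$

Fix $j$ and a memory word, and run the method from this word at time $j$. We show that for this run and every $i\ge1$,

$$\mathbb P(|P_j|\ge i)\le\bigl(mTe^{-k/16}\bigr)^i. \tag{5.6}$$

Order the nodes of $P_j$ by the time of their first hit after $j$, and then by their number. List the first $i$ of them together with these times. There are at most $(mT)^i$ possible lists.

For a fixed list, define a simulation that reads labels only as follows. At each trial it first computes the trial point. It then reads the labels of the nodes listed for this time, and aborts if one of them was read earlier or is not hit. It determines the hits among the labels read, and treats all other nodes as not hit. Finally, it reads the labels of the nodes thereby opened and computes the result by (∗).

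Each listed label, if unread, is independent of everything the simulation has seen. So the simulation passes all $i$ tests with probability at most $e^{-ik/16}$. If the list is the true one, then before the last listed time every hit node is either listed or already read. The simulation then has the same trial points as the real run through that time, and passes all tests. This proves (5.6).

For small $c$ we have $m,T\le e^{k/64}$, and the memory size satisfies $S\le qk/64$. For large $n_0$ we have $q\ge2$. Apply (5.6) with $i=1$ to the initial word, and with $i=q$ to all times and all words. The probability of (5.5) is at most

$$e^{-k/32}+T\,2^Se^{-qk/32}\le2e^{-k/64}\le2^{-cN}.\qquad∎$$

Theorem 2 also restricts methods with unlimited memory. Call a deterministic method a *divide-the-best method with records of size $B$* if it works as follows.

- It builds a tree of subregions of depth at most $B$. Each subregion is represented by a record of at most $B$ bits.
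- A subdivision starts from the record of the subregion alone, makes at least one trial, and uses $B$ bits of memory. These bits finally hold the records of at most $B$ children.
- The characteristic of a subregion is a function of its record, and is not smaller than that of its parent.
- At each iteration a subregion with least characteristic is subdivided. Ties are resolved by smaller depth, and then by position in the tree.

The shape of the subregions and the formula for the characteristic are arbitrary.

**Corollary.** *There is an absolute constant $c'>0$ such that, if $B^2\le c'nN/\log n$, the following holds for the functions of Theorem 2. The probability that one of the first $2^{cN}$ trials of such a method is $\varepsilon$-optimal is at most $2^{-cN}$.*

**Proof.** Order the subregions by characteristic, depth and position. Children come after their parents, so subdivisions occur in this order. As in iterative deepening [20], the tree need not be stored. Given the record and position of the last subdivided subregion, traverse depth first all subregions up to it in this order, repeating their subdivisions. Keep the least later subregion encountered, which is the next one to be subdivided. This reproduces the first $T$ trial points with $O(B^2)$ bits and at most $T^2$ trials. Apply Theorem 2(b). ∎

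**Remark 3.** For every $B$ polynomial in $N$, one can choose $n$ polynomial in $N$ in the Corollary. The Corollary does not cover the local tuning of [1], where the characteristics also depend on estimates taken over the whole search.

## 6. A PARTITIONING SCHEME WITHOUT A DATA BASE

Let $0<\varepsilon\le1/2$. A dyadic cube $Q$ of level $j$ has side $2^{1-j}$. Put $\Delta_j=N4^{-j}$, the square of its half-diagonal, and let $H$ be the least integer with $\Delta_H\le\varepsilon/2$. Thus $H=O(\log(N/\varepsilon))$.

A trial at the center $x$ of $Q$ gives the characteristic $R(Q)=\min_Qq_x$. It is attained at a vertex $y_Q$ of $Q$, and by (1.2)

$$R(Q)\le\min_Qf\le f(y_Q)\le R(Q)+\Delta_j. \tag{6.1}$$

The scheme combines the binary indexing of subintervals from [1] with iterative deepening [20]. It performs the following steps for $d=0,1,\dots,H$.

**Step 1.** Traverse the dyadic cubes depth first, starting from $D$ and making a trial at each center. Subdivide a cube into its $2^N$ children exactly when its level is less than $d$ and $R(Q)\le u_{d-1}$.

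**Step 2.** During this traversal, round $R(Q)+\Delta_d$ up to a multiple of $\Delta_H$ for each visited cube of level $d$. Keep the least such number $u_d$ and the corresponding point $y_Q$.

**Step 3** (stopping rule). If $d=H$, answer with the point kept.

The index of the current cube also identifies its ancestors. So if $|f|\le K$ on $D$ for a given $K\ge2$, the scheme needs only $O(N\log(N/\varepsilon)+\log K)$ bits.

**Theorem 3.** *The scheme returns an $\varepsilon$-optimal point for every $f$ satisfying (1.2) with $L=1$. Its number of trials $T$ obeys the following bounds.*

*(a) If some points $x_1,\dots,x_n\in D$ satisfy $\max_iq_{x_i}\ge f^*-\varepsilon$ on $D$, then*
$$T\le(H+1)^2\,114^N\,n .$$
*This applies whenever the Breiman–Cutler method stops on $f$ after $n$ trials.*

*(b) If $f$ has a $(1/r)$-Lipschitz gradient on $\mathbb R^N$ with $r>1$, and some guaranteed method stops on $f$ after $n$ trials, then*
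$$T\le(H+1)^2\Bigl(27\sqrt{r/(r-1)}\Bigr)^Nn .$$

**Proof.** By (6.1), $u_d\ge f^*$. So cubes containing a global minimizer are always visited, and $u_d\le f^*+2\Delta_d$. The answer has value at most $u_H\le f^*+\varepsilon$.

Let $Q$ be a subdivided cube of level $j<H$, and write $y=y_Q$ and $\Delta=\Delta_j$. Then

$$f(y)\le f^*+3\Delta,\qquad \varepsilon\le2\Delta. \tag{6.2}$$

The cube has diameter $2\sqrt\Delta$. Since $\omega_N\le(2\pi e/N)^{N/2}$, a ball of radius $t\sqrt\Delta$ contains at most $(2.07t)^N$ cubes of level $j$.

(a) Choose $i$ such that $q=q_{x_i}$ satisfies $q(y)\ge f^*-\varepsilon$. Put $z=x_i+\nabla f(x_i)$ and $F=f-q\ge0$. By (6.2), $F(y)\le5\Delta$. Define $v$ by

$$v_s=\operatorname{sign}(y_s-z_s)\min\{|y_s-z_s|/3,\ 1-|y_s|\},\qquad 1\le s\le N .$$

Then $y\pm v\in D$ and $q(y+v)\le q(y)-\frac72|v|^2$. By (1.2),

$$F(y+v)\le F(y+v)+F(y-v)\le2F(y)+2|v|^2 .$$

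Adding these inequalities, we obtain

$$f^*\le f(y+v)\le f(y)+F(y)-\tfrac32|v|^2\le f^*+8\Delta-\tfrac32|v|^2 .$$

So $y$ is within $3|v|\le7\sqrt\Delta$ of the set $\prod_s\{-1,1,z_s\}$, which has at most $3^N$ points. The cube $Q$ lies within $9\sqrt\Delta$ of one of these points. Hence at most $57^Nn$ cubes of each level are subdivided.

(b) Let $x_1,\dots,x_n$ be the trials of the guaranteed method, and put

$$\mu=\frac{r-1}{4r}\min_i|y-x_i|^2 .$$

The data of $f$ satisfy (2.2) with $L=1/r$. Therefore the inequalities (2.2) with $L=1$ between $y$ and the $x_i$ hold with slack at least $\mu$. By the theorem of Wells, the value at $y$ can be lowered by $\mu$ without changing the trials. The answer must remain $\varepsilon$-optimal, so

$$\mu\le f(y)-f^*+\varepsilon\le5\Delta .$$

Thus $Q$ lies within $6.5\sqrt{r\Delta/(r-1)}$ of some $x_i$. At most $\bigl(13.5\sqrt{r/(r-1)}\bigr)^Nn$ cubes of each level are subdivided.

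In both cases there are $H+1$ traversals, each subdivides cubes on at most $H$ levels, and each subdivision costs $2^N$ trials. Adding the trials at the center of $D$ and the final trial gives the stated bounds. ∎

## 7. CONCLUSION

For minimization over a cube with a Lipschitz gradient, we have established that:

(i) with the Lipschitz constant overestimated by any fixed factor, guaranteed methods with $A^N$ bits can lose a factor exponential in $N$, for every fixed $A$;

(ii) with the exact constant, the data base of the Breiman–Cutler method cannot in general be reduced by more than a logarithmic factor without turning polynomially many trials into exponentially many;

(iii) a scheme with no data base loses at most a factor exponential in $N$ times $\log^2(N/\varepsilon)$. This holds relative to the Breiman–Cutler method, and also relative to all guaranteed methods when the constant of $f$ on $\mathbb R^N$ is strictly overestimated.

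The lower bounds concern specially constructed functions and large dimensions, and the constants in their exponents are small. The bounds count trials only, so they say nothing about the cost of maintaining an envelope. We have not determined the best exponents, nor whether the factor $\log n$ in Theorem 2 can be removed.
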